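# The Optimal Temperature for Evaluating Large Language Models: Exact Minimax Risk in the Two-Parameter Item Response Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Item Response Theory (IRT) is used to place large language models (LLMs) on a numerical ability scale. At high temperature the responses are mostly noise, while at zero temperature they reveal only an ordering. Existing error bounds do not describe this trade-off. We determine it for the two-parameter logistic model with $N$ LLMs, $J$ items with unknown parameters, and temperature $\sigma$. When abilities and difficulties are spread over a common interval and neither dimension approaches the square of the other, the minimax squared error of the abilities has order
$$\min\Big\{1,\ \frac{\sigma(1+\sigma)}{J}+\frac{1}{\sigma^{3}NJ}\Big\}\qquad\text{for every }\sigma>0 .$$
A polynomial-time estimator attains this rate, and at low temperature we obtain the exact constants of both terms. The best temperature has order $N^{-1/4}$. Below $(NJ)^{-1/3}$, rankings remain accurate, but no method can distinguish the abilities from any fixed smooth increasing transformation of them. An item of discrimination $a$ contributes to local precision in proportion to $a$, and to the ability scale in proportion to $a^{-3}$.

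## 1 Introduction

IRT promises more than a leaderboard. Fitted abilities are plotted against model size and release date, and their differences are read as amounts of progress. Such uses require an *interval scale*, one determined up to its origin and unit. Qu et al. (2026) recently made the two-parameter logistic (2PL) model computationally practical for thousands of LLMs. They identify its scaling parameter $\sigma$ with the decoding temperature, and their simulations show recovery deteriorating when $\sigma$ is either large or small. They leave statistical error bounds as future work.

The low-temperature side of this question is old. Loevinger (1954) named the *attenuation paradox*: sharper items can give a worse test. Michell (2008) raised the *Rasch paradox*: noisy responses support an interval scale, yet removing the noise leaves only an order. Davenport et al. (2014) met the same difficulty in 1-bit matrix completion. These works leave open **how much noise measurement needs** and **how much is best**. Standard parameter error bounds cannot answer, because they depend on the smallest curvature of the likelihood over all entries, which is exponentially small in $1/\sigma$.

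We answer both questions for the 2PL model. Our contributions are as follows.

- **The minimax rate at every temperature.** We prove matching upper and lower bounds with no logarithmic gap. They place the optimal temperature at $N^{-1/4}$ and the loss of the interval scale at $(NJ)^{-1/3}$.
- **The exact risk.** We find the limiting constants for general populations of LLMs and items. They show that the least discriminating items carry the most information about the scale.
- **An optimal estimator.** We fit overlapping groups of similar LLMs and link the fits. A recursion removes the incidental-parameter bias to any fixed order, so that it cannot accumulate along the chain.

## 2 Preliminary

Let $y_{ij}\in\{0,1\}$ record whether LLM $i$ solves item $j$. The responses are independent, with
$$p_{ij}=\mathbb P(y_{ij}=1)=\Phi\Big(\frac{a_j(\theta_i-t_j)}{\sigma}\Big),\qquad \Phi(x)=\frac1{1+e^{-x}}. \tag{1}$$
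The abilities $\theta_i$, discriminations $a_j$ and difficulties $t_j$ are all unknown. This is the model of Qu et al. (2026), with easiness $b_j=-a_jt_j$.

Put $M=NJ$ and $h=\log^2M$, and fix $\kappa\ge8$ and $\delta>0$. We make two assumptions.

- **(H1) Size.** $\min(N,J)\ge M^{1/3+\delta}$.
- **(H2) Coverage.** We have $\theta_i,t_j\in[0,1]$ and $a_j\in[1/\kappa,\kappa]$. Every interval $I\subset[0,1]$ contains between $N|I|/\kappa-h$ and $\kappa N|I|+h$ abilities. The same holds for the difficulties, with $J$ in place of $N$.

Let $\mathcal P$ be the set of parameters satisfying (H2). An event holds *with high probability* (w.h.p.) if it fails with probability $O(M^{-r})$ for every $r$, uniformly in the parameters. Independent samples from a density with values in $[2/\kappa,\kappa/2]$ satisfy the counting condition w.h.p., by Bernstein's inequality and a union bound over grid intervals.

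Write $\|x\|_N^2=N^{-1}\sum_ix_i^2$. Since origin and unit are arbitrary, we use the loss and minimax risk
$$\mathcal L(\hat\theta,\theta)=\min_{c,c'\in\mathbb R}\|c\hat\theta+c'\mathbf 1-\theta\|_N^2,\qquad R(\sigma;\mathcal P)=\inf_{\hat\theta}\sup_{\mathcal P}\mathbb E\,\mathcal L(\hat\theta,\theta).$$
Note that $\mathcal L\le1$. Throughout,
$$\bar\sigma=\min(\sigma,1),\quad \lambda=\bar\sigma/\sigma,\quad n=\bar\sigma N,\quad m=\bar\sigma J,\quad \tau=\frac1{\sigma^3NJ},\quad x_{ij}=\frac{a_j(\theta_i-t_j)}{\bar\sigma}.$$
Thus $p_{ij}=\Phi(\lambda x_{ij})$. Each item is informative about roughly $n$ LLMs, and each LLM about roughly $m$ items.

## 3 Methodology

For $\sigma>J^{1/6}$ or $\sigma<M^{-1/3}$, our estimator is average accuracy. In between, we use the construction below, with constants $T\ge\kappa+1$, $L\ge10$ and a sufficiently small $\varepsilon>0$. If a step is undefined, the estimator returns zero.

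### 3.1 Local blocks

Reserve each item independently with probability $\varepsilon$, and sort the LLMs by accuracy on these *ranking items*. Declare each entry of the other items a *pilot entry*, independently with probability $\varepsilon$. Let $\tilde p_{ij}$ be the mean pilot response to item $j$ among the LLMs within $n^{5/6}$ positions of $i$.

If $N<3Ln$, all LLMs form one block. Otherwise, cover the sorted list by consecutive blocks $A_1,\dots,A_K$ of sizes between $Ln$ and $3Ln$, with overlaps $O_k=A_k\cap A_{k+1}$ of size $2\lceil n\rceil$. Let $O_0$ and $O_K$ be the first and last $2\lceil n\rceil$ LLMs.

To a block $A$, attach the set $B$ of non-ranking items with $|\Phi^{-1}(\tilde p_{ij})|\le T$ for some $i\in A$. Form the matrix $\Phi^{-1}(\tilde p_{ij})/\lambda$ on $A\times B$, and let $\tilde\vartheta$ be its vector of row means. Regress each column on $(\tilde\vartheta,\mathbf 1)$ to obtain the pilot fit $\tilde x_{ij}=\tilde\alpha_j\tilde\vartheta_i+\tilde\beta_j$.

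### 3.2 Recursive bias removal and linking

Within a block, we estimate a correction $\omega=(u,v,w)$ to $(\tilde\vartheta,\tilde\alpha,\tilde\beta)$ in the space $\mathcal T=\{\omega:u\perp\mathbf 1,\tilde\vartheta\}$. Define
$$(\Lambda\omega)_{ij}=\tilde\alpha_ju_i+\tilde\vartheta_iv_j+w_j,\qquad \phi_{ij}=\Phi'(\lambda\tilde x_{ij}),\qquad Z_{ij}=\frac{y_{ij}-\Phi(\lambda\tilde x_{ij})}{\lambda\phi_{ij}} .$$
At the true correction $\omega^*$ we have $\mathbb EZ=\Lambda\omega^*+F(\omega^*)$ on the non-pilot entries, where
$$F_{ij}(\omega)=\frac{\Phi\big(\lambda[\tilde x_{ij}+(\Lambda\omega)_{ij}+u_iv_j]\big)-\Phi(\lambda\tilde x_{ij})}{\lambda\phi_{ij}}-(\Lambda\omega)_{ij}.$$
This is a known function of $(u_i,v_j,w_j)$ with no constant or linear term. Substituting one noisy estimate into $F$ creates bias, which could add up over the $K\asymp1/\sigma$ blocks. We therefore substitute independent estimates.

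Let $d=\lceil26/\delta\rceil$, and write each monomial in the degree-$d$ Taylor polynomial of $F_{ij}$ as an ordered product. Define $\hat F_{ij}(\omega_1,\dots,\omega_d)$ by taking the $s$-th factor of each monomial from $\omega_s$. For a set $S$ of entries, called a *fold*, let
$$\mathcal A_SZ=\arg\min_{\omega\in\mathcal T}\sum_{(i,j)\in S}\phi_{ij}\big(Z_{ij}-(\Lambda\omega)_{ij}\big)^2 .$$
The level-$0$ estimator is zero. A level-$l$ estimator is
$$\hat\omega=\mathcal A_S\big(Z-\hat F(\hat\omega_1,\dots,\hat\omega_d)\big), \tag{2}$$
where $\hat\omega_1,\dots,\hat\omega_d$ have level $l-1$. Every estimator in the recursion has its own fold.

The folds are drawn independently for each non-pilot entry. An entry whose row lies in two blocks first chooses one of them with equal probability. It then joins the *main fold*, used at level $d$, with probability $1-\varepsilon$. Otherwise it joins a uniformly chosen auxiliary fold.

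To link the blocks, let $D_kx$ be the mean of a vector $x$ on the upper half of $O_k$ minus its mean on the lower half.

> **Algorithm 1: Debiased linking**
> 1. Form the blocks, pilot fits and folds.
> 2. In block $k$, compute the level-$d$ estimator and set $\hat\vartheta^k=\tilde\vartheta+\hat u$. If there is only one block, return $\hat\vartheta^1$.
> 3. Let $\hat\gamma_k^-$ and $\hat\gamma_k^+$ be $D_{k-1}\hat\vartheta^k$ and $D_k\hat\vartheta^k$, clipped to $[1/(8\kappa^2),8\kappa^2]$.
> 4. Set $\hat\mu_0=0$ and $\hat g_0=1$. For $k=1,\dots,K$, put
> $$\hat\theta^k=\hat\mu_{k-1}+\frac{\hat g_{k-1}}{\hat\gamma_k^-}\big(\hat\vartheta^k-\operatorname{mean}_{O_{k-1}}\hat\vartheta^k\big),\qquad \hat\mu_k=\operatorname{mean}_{O_k}\hat\theta^k,\qquad \hat g_k=\hat g_{k-1}\frac{\hat\gamma_k^+}{\hat\gamma_k^-}.$$
> 5. Return $\hat\theta_i=\hat\theta_i^k$, where $A_k$ is the first block containing $i$.

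### 3.3 Order and scale

We first separate two things that a benchmark can reveal. The proof is in Appendix A.2.

**Theorem 1 (Order survives, scale does not).** *Assume (H1) and (H2).*

*(i) For every $\sigma>0$, w.h.p. average accuracy correctly orders all pairs of LLMs whose abilities differ by at least $\Delta_0=C\big(\sqrt{\sigma(1+\sigma)h/J}+h/J\big)$, where $C=C(\kappa)$.*

*(ii) Fix $\Psi\in C^2[0,1]$ with $\Psi'>0$. If $\sigma^3NJ\to0$, the total variation distance between the laws of the data under $(\theta_i,a_j,t_j)$ and under $(\Psi(\theta_i),\,a_j/\Psi'(t_j),\,\Psi(t_j))$ tends to zero.*

### 3.4 Minimax risk

Our first main result shows that this threshold is sharp and gives the rate at all temperatures.

**Theorem 2 (Minimax rate).** *Assume (H1). There are $c,C>0$, depending only on $\kappa$ and $\delta$, such that for all sufficiently large $M$ and all $\sigma>0$,*
$$c\,R_0\le R(\sigma;\mathcal P)\le C\,R_0,\qquad R_0=\min\Big\{1,\ \frac{\sigma(1+\sigma)}J+\frac1{\sigma^3NJ}\Big\}.$$
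*The estimator above attains the upper bound in polynomial time.*

The constants depend on the populations of LLMs and items.

**Definition 1 (Profile).** A *profile* consists of a continuous density $f$ on $[0,1]$ for the abilities and a law $g(t,a)\,dt\,\nu(da)$ for the items. Here $g$ is continuous and $\nu$ is a probability measure. The values of $f$ and $g$, and the support of $\nu$, lie in $[8/\kappa,\kappa/8]$.

For $\rho>0$, the class $\mathcal P_\rho\subset\mathcal P$ consists of the parameters satisfying
$$\Big|\frac{\#\{i:\theta_i\in I\}}{N|I|}-f(x)\Big|\le\rho,\qquad \Big|\frac1{J|I|}\sum_{t_j\in I}\varphi(a_j)-\int\varphi(a)g(x,a)\,\nu(da)\Big|\le\rho$$
for every interval $I=[x,x+\rho\sigma)\subset[0,1]$ and every $1$-Lipschitz $\varphi$ with $|\varphi|\le1$.

Independent samples from the profile belong to $\mathcal P_\rho$ w.h.p. in the regime of the next theorem. Define
$$G_r(t)=\int a^rg(t,a)\,\nu(da),\qquad V(s)=\min_{c,c'}\int_0^1\big((x-s)_+-cx-c'\big)^2f(x)\,dx,$$
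$$C_{\rm loc}=\int_0^1\frac{f(x)}{G_1(x)}\,dx,\qquad C_{\rm scale}=\frac{45}{4\pi^4}\int_0^1\frac{V(s)}{f(s)\,G_{-3}(s)}\,ds .$$

**Theorem 3 (Exact risk).** *Fix a profile and assume (H1). Let $M\to\infty$ with $\sigma\to0$ and $\sigma^3NJ\to\infty$, and put*
$$R^*(\sigma)=C_{\rm loc}\frac\sigma J+\frac{C_{\rm scale}}{\sigma^3NJ}.$$
*Then*
$$\lim_{\rho\downarrow0}\liminf_{M\to\infty}\frac{R(\sigma;\mathcal P_\rho)}{R^*(\sigma)}=\lim_{\rho\downarrow0}\limsup_{M\to\infty}\frac{R(\sigma;\mathcal P_\rho)}{R^*(\sigma)}=1 .$$
*With suitable $T,L,\varepsilon$, Algorithm 1 comes within any fixed factor greater than one of this bound. It does not use $f$, $g$ or $\nu$.*

Theorems 2 and 3 are proved in Appendices A.3–A.6.

## 4 Implications

**The optimal temperature.** The risk $R^*$ is minimized at
$$\sigma^*=\Big(\frac{3\,C_{\rm scale}}{C_{\rm loc}\,N}\Big)^{1/4},$$
which does not depend on the number of items. The minimum has order $N^{-1/4}J^{-1}$, polynomially smaller than the order $J^{-1}$ available at any fixed temperature. For uniform abilities and difficulties with unit discriminations, $V(s)=s^3(1-s)^3/3$, and so
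$$R^*(\sigma)=\frac\sigma J+\frac{3}{112\,\pi^4\sigma^3NJ},\qquad \sigma^*\approx0.169\,N^{-1/4}.$$

**The role of item discrimination.** Local precision weights items by $a$, while the scale weights them by $a^{-3}$. Within the range allowed by (H2), halving an item's discrimination halves its first contribution and multiplies its second by eight. If discrimination is independent of difficulty, the optimized risk is proportional to $\{(\mathbb Ea)^3\,\mathbb Ea^{-3}\}^{-1/4}$. By Jensen's inequality, equal discriminations are then the worst case.

**Reading trends from abilities.** Take $\Psi(x)=e^x$ in Theorem 1(ii). When $\sigma^3NJ\to0$, no test can distinguish linear from exponential growth in ability, although the leaderboard is nearly exact. For $\sigma\le1$, Theorem 2 shows that the shape of the scale can be consistently estimated if and only if $\sigma^3NJ\to\infty$.

## 5 Conclusion

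We determined how accurately the 2PL model can measure ability at each temperature. The error has a local part that grows with temperature and a scale part that grows as the temperature falls. Both parts are unavoidable, and one estimator attains them simultaneously.

**Limitation and future work.** Our results concern one latent dimension and complete data. The estimator uses many folds, and we have not evaluated it numerically. We make no claim that joint maximum likelihood attains the same risk. The link must also be correctly specified. Indeed, with unit discriminations, replacing $(\theta_i,1,t_j)$ by $(e^{\theta_i},e^{-t_j},e^{t_j})$ and $\Phi(x)$ by $\Phi(\sigma^{-1}\log(1+\sigma x))$ leaves (1) unchanged.

**Impact statement.** Keeping only the sharpest items can serve a ranking while weakening the scale on which progress is reported. Reading $\sigma$ as a decoding temperature is a modeling assumption. The theorems also apply when $1/\sigma$ is read simply as the span of the abilities in logits.

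## A Appendices

### A.1 Related work

**1-bit matrix completion and latent factor models.** Davenport et al. (2014) and Cai and Zhou (2013) bound the error of the score matrix, with constants exponential in the largest logit. Chen et al. (2019) study constrained joint maximum likelihood. Entrywise guarantees, algorithms and inference are developed by Chen and Li (2022), Cui and Xu (2026), and Huang and Gu (2026). These works allow higher rank and missing entries. To our knowledge, none gives sharp parameter errors for logits of polynomial size, where both $\sigma^*$ and the loss of the scale occur.

**Measurement and linking.** The classical attenuation paradox concerns sum scores on items of similar difficulty (Tucker, 1946; Loevinger, 1954). Theorem 2 exhibits a form that persists with dispersed difficulties and for every estimator. Lord (1975) discusses monotone transformations of the ability scale. Linking overlapping tests is standard, and Battauz (2013) derives standard errors for fixed equating chains. For pairwise comparisons, Hendrickx et al. (2020) relate the minimax error to graph resistance. There only the origin drifts along a chain, whereas here the unit drifts as well.

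**Bias removal.** Estimating Taylor terms from independent subsamples follows Robins et al. (2008) and Koltchinskii and Li (2023). Bonhomme et al. (2024) apply higher-order corrections to incidental parameters. Recursion (2) adapts this idea to unknown parameters on both rows and columns.

### A.2 Proof of Theorem 1

*Part (i).* We prove the claim when each item is retained independently with a fixed probability $\varepsilon\in(0,1]$, since this version is needed below. Suppose $\Delta=\theta_i-\theta_k\ge\Delta_0$, and set $\mu=\sum_j(p_{ij}-p_{kj})$.

We claim that $\mu\ge cJ\Delta/(1+\sigma)$. If $m\ge2\kappa h$, every point of $[0,1]$ has at least $m/(2\kappa)$ difficulties within distance $\bar\sigma$. The expected total score therefore has derivative at least $cm/\sigma$, which gives the claim. If $m<2\kappa h$, then $\Delta\ge\sigma$ and at least $J\Delta/(2\kappa)$ difficulties lie in $[\theta_k,\theta_i]$. Each contributes at least $c$ to $\mu$.

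Next, $\mathbb P(y_{ij}\ne y_{kj})\le(p_{ij}-p_{kj})+2p_{kj}(1-p_{kj})$. Summing over intervals of length $\bar\sigma$ gives $\sum_jp_{kj}(1-p_{kj})\le C(m+h)$. The score difference thus has mean $\varepsilon\mu$ and variance at most $C\varepsilon(\mu+m+h)$. By Bernstein's inequality, it is nonpositive with probability at most
$$\exp\big(-c\varepsilon\min\{\mu,\ \mu^2/(m+h)\}\big)\le e^{-c\varepsilon h}.$$
A union bound over pairs proves (i).

*Part (ii).* Let $X$ and $X'$ be the two logits of an entry. They have the same sign, $|X'|\ge c|X|$, and Taylor's theorem gives $|X'-X|\le C\sigma X^2$. The Kullback–Leibler divergence of the entry is at most $(X-X')^2/2$ times the maximum of $\Phi'$ between them. It is therefore at most $C\sigma^2X^4e^{-c|X|}$.

By (H2), the total divergence is at most $C\sigma^2J(\sigma N+h)$. This tends to zero, because $\sigma=o(M^{-1/3})$ and $J\le M^{2/3-\delta}$. Pinsker's inequality completes the proof. ∎

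### A.3 Analysis of one block

Here $M^{-1/3}\le\sigma\le J^{1/6}$. By (H1),
$$\min(n,m)\ge M^\delta,\qquad \lambda^{-1}\le\min(n,m)^{1/3}. \tag{A.1}$$
Put $\eta=M^{-\delta/13}$, so that $\eta^d\le M^{-2}$. Constants may depend on $\kappa,\delta,T,L,\varepsilon$, except that a constant in a product $C\varepsilon$ does not depend on $\varepsilon$. We write $|\cdot|$ for the Euclidean norm.

**Lemma 1 (Pilot).** *W.h.p. the following hold in every block.*

*(i) The LLM in position $k$ has ability within $o(\bar\sigma)$ of the order statistic $\theta_{(k)}$. Moreover $|A|\asymp n$, $|B|\asymp m$, and $|x_{ij}|\le C$ on $A\times B$. The set $B$ contains every non-ranking item with $|\lambda x_{ij}|\le T-1$ for some $i\in A$.*

*(ii) For some $s\in[1/(2\kappa),2\kappa]$ we can write $x_{ij}=\alpha_j\vartheta_i+\beta_j$, with $\alpha_j=a_j/s$ and $\vartheta_i=s\theta_i/\bar\sigma+\mathrm{const}$, so that $\omega^*=(\vartheta-\tilde\vartheta,\alpha-\tilde\alpha,\beta-\tilde\beta)$ lies in $\mathcal T$ and $\|\omega^*\|_\infty\le\eta$. The pilot parameters are bounded, and $\tilde\vartheta$ has empirical variance at least $c$.*

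*(iii) Each row of the block has at most $C\varepsilon m$ pilot entries, and each column at most $C\varepsilon n$. At most $C\varepsilon m$ ranking items have difficulty within $\kappa T\bar\sigma$ of the block's range of abilities.*

*Proof.* By Appendix A.2, the ability in position $k$ is within $\Delta_0$ of $\theta_{(k)}$. By (A.1), $\Delta_0/\bar\sigma\le C\sqrt h\,m^{-1/6}$. For $k<l$, (H2) gives
$$\frac{l-k-h}{\kappa N}\le\theta_{(l)}-\theta_{(k)}\le\frac{\kappa(l-k+h)}N. \tag{A.2}$$
Hence the abilities in a block have range of order $\bar\sigma$ and variance of order $\bar\sigma^2$.

W.h.p. each $\tilde p_{ij}$ averages at least $cn^{5/6}$ responses. Hoeffding's inequality, (A.1) and (A.2) give
$$|\tilde p_{ij}-p_{ij}|\le C\lambda\big(n^{-1/6}+\Delta_0/\bar\sigma\big)+C\sqrt h\,n^{-5/12}=o(\lambda\eta).$$
This proves the bound on $x_{ij}$ and the inclusion in (i). The size of $B$ and part (iii) follow from (H2) and Chernoff bounds, applied to the fixed sets $\{j:|t_j-\theta_i|\le C\bar\sigma\}$ and $\{i:|\theta_i-t_j|\le C\bar\sigma\}$.

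On the block, $\Phi^{-1}(\tilde p_{ij})/\lambda=x_{ij}+o(\eta)$. So $\tilde\vartheta$ is uniformly within $o(\eta)$ of $\bar a\theta/\bar\sigma+\mathrm{const}$, where $\bar a$ is the mean discrimination on $B$. Its variance is therefore bounded below. Rescaling that affine image of $\theta$ by $1+o(\eta)$ and shifting it by $o(\eta)$ gives $\vartheta$ with $\vartheta-\tilde\vartheta\perp\mathbf 1,\tilde\vartheta$. The column regressions are well conditioned, so their coefficients also have error $o(\eta)$. ∎

Define
$$\|\omega\|^2=m|u|^2+n|v|^2+n|w|^2,\qquad Q_S(\omega)=\sum_{(i,j)\in S}\phi_{ij}(\Lambda\omega)_{ij}^2 .$$
Let $q_i^S$ be the probability that a non-pilot entry in row $i$ joins fold $S$.

**Lemma 2 (Folds).** *For sufficiently small $\varepsilon$, w.h.p. every fold satisfies*
$$\Big|Q_S(\omega)-\sum_{\text{non-pilot}}q_i^S\phi_{ij}(\Lambda\omega)_{ij}^2\Big|\le o(1)\|\omega\|^2\quad\text{for all }\omega. \tag{A.3}$$
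*Consequently $Q_S(\omega)\asymp\|\omega\|^2$ on $\mathcal T$, and for every matrix $Z$,*
$$\|\mathcal A_SZ\|\le C\|Z\|_F,\qquad \|\mathcal A_SZ\|_\infty\le C\|Z\|_\infty .$$

*Proof.* We use the matrix Bernstein inequality (Tropp, 2012). For independent centered symmetric $p\times p$ matrices with $\|X_k\|\le b$ and $\|\sum\mathbb EX_k^2\|\le b'$, it states that
$$\mathbb P\Big(\Big\|\sum X_k\Big\|\ge t\Big)\le2p\exp\Big(-\frac{t^2}{2b'+2bt/3}\Big).$$
Condition on the pilot stage. In the norm $\|\cdot\|$, each entry contributes a rank-one form of norm at most $C/\min(n,m)$, and the sum of these forms has norm at most $C$. We may thus take $b,b'\le C/\min(n,m)$, which proves (A.3).

For $\omega\in\mathcal T$, orthogonality gives
$$\|\Lambda\omega\|_F^2=|\tilde\alpha|^2|u|^2+\sum_j|v_j\tilde\vartheta+w_j\mathbf 1|^2\asymp\|\omega\|^2 .$$
The comparison $\|\Lambda\omega\|_F\asymp\|\omega\|$ also holds when only one $u_i$, or only one pair $(v_j,w_j)$, is nonzero. By Lemma 1(iii), pilot entries contribute at most $C\varepsilon\|\omega\|^2$. Hence $Q_S\asymp\|\cdot\|^2$ in all these cases. For the main fold, the constants do not depend on $\varepsilon$. The Frobenius bound follows.

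Now let $\omega=\mathcal A_SZ$. By the Frobenius bound, the averages of $|u_i|$, $|v_j|$ and $|w_j|$ are at most $C\|Z\|_\infty$. A component of $u$ along $\mathbf 1$ or $\tilde\vartheta$ can be absorbed into $(v,w)$, so the constraint $\omega\in\mathcal T$ does not reduce the range of $\Lambda$. The normal equations therefore hold in every coordinate. For row $i$,
$$u_i\sum_{j:(i,j)\in S}\phi_{ij}\tilde\alpha_j^2=\sum_{j:(i,j)\in S}\phi_{ij}\tilde\alpha_j\big(Z_{ij}-\tilde\vartheta_iv_j-w_j\big).$$
The coefficient on the left is at least $cm$, so $|u_i|\le C\|Z\|_\infty$. The two equations for column $j$ have a matrix bounded below by $cn$ times the identity, which gives the same bound for $(v_j,w_j)$. ∎

Through Appendix A.5, we condition on the pilot stage and the folds, and assume the conclusions of Lemmas 1 and 2. The exceptional event adds $O(M^{-r})$ to the risk. Estimators in different blocks are now independent. For a linear functional $\ell$ on $\mathcal T$, let $\|\ell\|_*$ be its dual norm.

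**Lemma 3 (Bias removal).** *A level-$l$ estimator with fold $S$, where $1\le l\le d$, satisfies:*

*(a) $\mathbb E\|\hat\omega-\omega^*\|_\infty^r\le C_r\eta^r$ for every $r\ge1$;*

*(b) $\|\mathbb E\hat\omega-\omega^*\|_\infty\le C\eta^{l+1}$;*

*(c) $\operatorname{Var}\ell(\hat\omega)\le(1+C\eta)\,\lambda^{-2}\sup_{\omega\in\mathcal T\setminus\{0\}}\ell(\omega)^2/Q_S(\omega)\le C\lambda^{-2}\|\ell\|_*^2$.*

*Proof.* We use induction on $l$. At level $0$, (a) and (b) hold by Lemma 1, and the variance is zero. Write $Z=\Lambda\omega^*+F(\omega^*)+E$. The entries of $E$ on $S$ are independent, centered, bounded by $C/\lambda$, and independent of $\hat F$. Since $\mathcal A_S\Lambda$ is the identity on $\mathcal T$,
$$\hat\omega-\omega^*=\mathcal A_SE+\mathcal A_S\big(F(\omega^*)-\hat F\big).$$
The derivatives of $F_{ij}$ of any fixed order are bounded on the unit cube, uniformly in $\lambda\le1$.

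*Step 1 (Size).* Each coordinate of $\mathcal A_SE$ equals $\langle W,E\rangle$ with $\|W\|_F\le C/\sqrt{\min(n,m)}$. By Hoeffding's inequality and (A.1), the largest coordinate has $L^r$ norm $O(\eta)$. The second term has $L^r$ norm $O(\eta^2)$, by Lemma 2, induction and Hölder's inequality. This proves (a).

*Step 2 (Bias).* By independence, $\mathbb E\hat F=\hat F(\mathbb E\hat\omega_1,\dots,\mathbb E\hat\omega_d)$. Each monomial has at least two factors. Each factor is $O(\eta)$ and is within $C\eta^l$ of its true value. The Taylor remainder is $O(\eta^{d+1})$. Thus $\|\mathbb E\hat F-F(\omega^*)\|_\infty\le C\eta^{l+1}$, and Lemma 2 gives (b).

*Step 3 (Variance).* Write $\ell(\mathcal A_SZ)=\langle W,Z\rangle$. For weighted least squares,
$$\sum_SW_{ij}^2/\phi_{ij}=\sup_\omega\ell(\omega)^2/Q_S(\omega)\asymp\|\ell\|_*^2 .$$
Since $\operatorname{Var}E_{ij}\le(1+C\eta)/(\lambda^2\phi_{ij})$, the term $\langle W,E\rangle$ obeys the bound in (c).

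Fix all lower-level estimators except one, written $(u,v,w)$. Then $\langle W,\hat F\rangle$ is a constant plus $\sum W_{ij}(c_{ij}u_i+c_{ij}'v_j+c_{ij}''w_j)$. By (a), the largest of the coefficients $c_{ij},c'_{ij},c''_{ij}$ has $L^2$ norm $O(\eta)$. By Cauchy–Schwarz, this functional has dual norm at most $C\|W\|_F$ times that largest coefficient. Induction and the Efron–Stein inequality give $\operatorname{Var}\langle W,\hat F\rangle\le C\eta^2\lambda^{-2}\|\ell\|_*^2$, which proves (c). ∎

### A.4 Upper bound in Theorem 2

If $\sigma<M^{-1/3}$, then $R_0=1$ and there is nothing to prove.

If $\sigma>J^{1/6}$, use $\Phi(x)=\frac12+\frac x4+O(|x|^3)$. An affine image of average accuracy estimates $\theta_i$ with bias $O(\sigma^{-2})$ and variance $O(\sigma^2/J)$. This suffices because $\sigma^{-4}\le\sigma^2/J$.

In the remaining range, suppose first that there is one block. Lemma 3 with $\ell(\omega)=u_i$ bounds the risk by $C\bar\sigma^2/(\lambda^2m)\le C\sigma(1+\sigma)/J$.

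It remains to treat several blocks. Then $\lambda=1$, $K\le C/\sigma$ and $\tau=1/(\sigma nm)\le1$. Write $\|\cdot\|_2$ for the $L^2$ norm of a random variable. Let $\vartheta^k$ and $s_k$ be given by Lemma 1 in block $k$, and set
$$\mu_k=\operatorname{mean}_{O_k}\theta,\qquad g_k=D_k\theta,\qquad \gamma_k^-=D_{k-1}\vartheta^k,\qquad \gamma_k^+=D_k\vartheta^k .$$
By (A.2), $\gamma_k^\pm\in[1/(4\kappa^2),4\kappa^2]$. Since the loss is affine invariant, we may analyze Algorithm 1 started at $\hat\mu_0=\mu_0$ and $\hat g_0=g_0$.

*Step 1 (One link).* Put $X^-=D_{k-1}(\hat\vartheta^k-\vartheta^k)$ and $X^+=D_k(\hat\vartheta^k-\vartheta^k)$. The mean of $u$ over an overlap, or over half of one, has dual norm $O((nm)^{-1/2})$. Lemma 3 therefore gives
$$|\mathbb EX^\pm|\le CM^{-2},\qquad \mathbb E(X^\pm)^2\le\frac C{nm},\qquad \mathbb E(X^\pm)^4=o\Big(\frac1{nm}\Big).$$
For the last bound, split according to whether $(X^\pm)^2\le\eta$ and use part (a) with large $r$.

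Define the link error $e_k=\hat\gamma_k^+\gamma_k^-/(\gamma_k^+\hat\gamma_k^-)-1$. Because of the clipping,
$$|e_k|\le C(|X^+|+|X^-|),\qquad \Big|e_k-\frac{X^+}{\gamma_k^+}+\frac{X^-}{\gamma_k^-}\Big|\le C\big((X^+)^2+(X^-)^2\big).$$
With $\ell_k(\omega)=D_ku/\gamma_k^+-D_{k-1}u/\gamma_k^-$, it follows that
$$|\mathbb Ee_k|+\mathbb Ee_k^2\le\frac C{nm},\qquad \mathbb Ee_k^4=o\Big(\frac1{nm}\Big),\qquad \operatorname{Var}e_k=\operatorname{Var}\ell_k(\hat\omega)+o\Big(\frac1{nm}\Big). \tag{A.4}$$

*Step 2 (Accumulated unit).* Put $U_k=\hat g_k/g_k=\prod_{l\le k}(1+e_l)$ and $e_l'=e_l-\mathbb Ee_l$. Factor out $\prod_{l\le k}(1+\mathbb Ee_l)=1+O(\tau)$ and expand the remaining product. Its terms are orthogonal, and those of degree at least two have total second moment $O(\tau^2)$. Hence
$$\Big\|U_k-1-\sum_{l\le k}e_l'\Big\|_2\le C\tau. \tag{A.5}$$

*Step 3 (Error expansion).* Define $\xi_i^k$ by $\hat\theta_i^k=\hat\mu_{k-1}+U_{k-1}(\theta_i-\mu_{k-1}+\xi_i^k)$. Explicitly,
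$$\frac{s_k}\sigma\xi_i^k=(\hat\vartheta_i^k-\vartheta_i^k)-\operatorname{mean}_{O_{k-1}}(\hat\vartheta^k-\vartheta^k)+\Big(\frac{\gamma_k^-}{\hat\gamma_k^-}-1\Big)\big(\hat\vartheta_i^k-\operatorname{mean}_{O_{k-1}}\hat\vartheta^k\big).$$
The last two terms have $L^2$ norm $O((nm)^{-1/2})$. Here we use that $\hat\vartheta^k$ is bounded w.h.p. and has bounded moments. In particular, $\bar\xi^k=\operatorname{mean}_{O_k}\xi^k$ has norm $O(\sigma/\sqrt{nm})$.

Let $A_k$ be the first block containing $i$. Unrolling the recursion gives
$$\hat\theta_i-\theta_i=\sum_{l<k}\big[(U_{l-1}-1)(\mu_l-\mu_{l-1})+U_{l-1}\bar\xi^l\big]+(U_{k-1}-1)(\theta_i-\mu_{k-1})+U_{k-1}\xi_i^k .$$
Since $U_{l-1}$ is independent of block $l$, the terms containing $\bar\xi^l$ have total norm at most $C/\sqrt{nm}=C\sqrt{\sigma\tau}$. The same bound holds for $(U_{k-1}-1)\xi_i^k$.

Now substitute (A.5). The coefficient of $e_l'$ is $(\theta_i-\mu_l)1\{l<k\}$. It equals $(\theta_i-\mu_l)_+$ except for $O(1)$ values of $l$, where the difference is $O(\sigma)$. With $\zeta_i=(\sigma/s_k)(\hat\vartheta_i^k-\mathbb E\hat\vartheta_i^k)$, we obtain
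$$\hat\theta_i-\theta_i=\zeta_i+\sum_{l=1}^Ke_l'\,(\theta_i-\mu_l)_++r_i,\qquad \|r_i\|_2\le C\big(\tau+\sqrt{\sigma\tau}\big). \tag{A.6}$$
Finally, $\mathbb E\zeta_i^2\le C\sigma^2/m=C\sigma/J$ and $\sum_l\operatorname{Var}e_l\le C\tau$. The risk is at most $C(\sigma/J+\tau)$. ∎

### A.5 Upper bound in Theorem 3

We evaluate the two leading terms of (A.6). In this subsection, $o(1)$ means a quantity that vanishes as $M\to\infty$ and then $\rho\to0$, with $T,L,\varepsilon$ fixed. We write $\iota$ for any quantity that can be made arbitrarily small by choosing, in order, $T$ large, $L$ large, $\varepsilon$ small, $\rho$ small and $M$ large. By Definition 1, normalized sums of Lipschitz functions over a block equal the corresponding integrals up to $o(1)$. Let $S$ denote the main fold.

*Step 1 (Local variance).* The triangle inequality on row $i$ gives, for $\omega\in\mathcal T$,
$$|u_i|\Big(\sum_{j:(i,j)\in S}\phi_{ij}\tilde\alpha_j^2\Big)^{1/2}\le Q_S(\omega)^{1/2}+\frac{C\|\omega\|}{\sqrt n}=(1+o(1))\,Q_S(\omega)^{1/2}.$$
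Note that $\int a^2\Phi'(az)\,dz=a$. Suppose $i$ lies outside the overlaps and $\theta_i$ is at least $\kappa T\sigma$ from $0$ and $1$. By Lemma 1 and (A.3), the sum on the left is then at least $(1-\iota)\,mG_1(\theta_i)/s_k^2$.

For every other row, the sum is at least $c(\kappa)\,m/s_k^2$. Such rows form a fraction $O(1/L)+o(1)$ of all rows. Lemma 3(c) gives
$$\mathbb E\|\zeta\|_N^2\le(1+\iota)\,C_{\rm loc}\,\sigma/J. \tag{A.7}$$

*Step 2 (A test function).* A standard logistic variable $X$ has $\mathbb EX^2=\pi^2/3$ and $\operatorname{Var}X^2=16\pi^4/45$. The multiple $\psi$ of $(x^2-\pi^2/3)\Phi'(x)$ with
$$\int\psi=\int x\psi=0,\qquad \int x^2\psi=2 \tag{A.8}$$
therefore has $I_\psi:=\int\psi^2/\Phi'=45/(4\pi^4)$. By truncating it and correcting the three moments, choose a smooth $\psi$ supported in $[-T,T]$ that satisfies (A.8) and has $I_\psi\le(1+\iota)\,45/(4\pi^4)$.

*Step 3 (Link variance).* Fix block $k$, and evaluate $f$, $g$ and $G_{-3}$ at $\mu_k$. Put
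$$z_i=\frac{\theta_i-\mu_{k-1}}\sigma,\qquad z_j'=\frac{t_j-\mu_{k-1}}\sigma,\qquad L_k=\frac{\mu_k-\mu_{k-1}}\sigma\ge c(\kappa)L,\qquad \bar u=\frac u{s_k}.$$
Then $\ell_k(\omega)=D_k\bar u/D_kz-D_{k-1}\bar u/D_{k-1}z$. Let $q_i=1/2$ on $O_{k-1}\cup O_k$ and $q_i=1$ elsewhere, and define
$$Q^\circ(\bar u)=\sum_{j:\,0\le z_j'\le L_k}a_j^2\min_{P\text{ affine}}\sum_{i\in A_k}q_i\,\Phi'(x_{ij})\big(\bar u_i-P(z_i)\big)^2 .$$
Replacing pilot parameters by true ones in (A.3) changes the form by $o(1)\|\omega\|^2$. The pilot entries, auxiliary folds and ranking items account for at most $C\varepsilon\|\omega\|^2$. Hence, on $\mathcal T$,
$$Q^\circ(\bar u)\le(1+\iota)\,Q_S(\omega),\qquad m|\bar u|^2\le C\,Q_S(\omega). \tag{A.9}$$

Let $z_-=\kappa(T+4)$ and $z_+=L_k-z_-$. Consider
$$H=\sum_{j:\,z_-\le z_j'\le z_+}\ \sum_{i}\psi(x_{ij})\,\bar u_i .$$
Only rows of $A_k$ with $q_i=1$ contribute. We estimate $H$ in two ways.

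First, subtract from $\bar u_i$ the minimizing affine function for each item. These functions are bounded by $C|\bar u|/\sqrt n$ on the block. By (A.8), the subtraction changes $H$ by $o(m\sqrt n\,|\bar u|)$. Since $\sum_i\psi(x_{ij})^2/\Phi'(x_{ij})=(1+o(1))\,nfI_\psi/a_j$, Cauchy–Schwarz gives
$$|H|\le(1+o(1))\big(nm\,fG_{-3}\,L_kI_\psi\,Q^\circ\big)^{1/2}+o(m\sqrt n\,|\bar u|). \tag{A.10}$$

Second, sum over $j$ first. Let $\psi_1(x)=\int_{-\infty}^x\psi$ and $\mathsf k(z)=-\int a^{-1}\psi_1(az)\,g(\mu_k,a)\,\nu(da)$. By (A.8), $\mathsf k$ is supported in $[-\kappa T,\kappa T]$, with $\int\mathsf k=0$ and $\int z\,\mathsf k=G_{-3}$. We find
$$\frac H{nm\,fG_{-3}}=E_+\bar u-E_-\bar u+o\Big(\frac{|\bar u|}{\sqrt n}\Big),\qquad E_\pm\bar u=\frac1{nfG_{-3}}\sum_i\mathsf k(z_i-z_\pm)\,\bar u_i. \tag{A.11}$$

It remains to compare $E_\pm$ with the two terms of $\ell_k$. Let $C_T$ denote constants depending only on $\kappa$ and $T$. The functional $E_+-D_k/(D_kz)$ is supported on the rows with $|z_i-L_k|\le C_T$, and its coefficients are at most $C_T/n$. It equals $o(1)$ on both $\mathbf 1$ and $z$.

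There are at least $c(\kappa)m$ items with $z_j'\in[L_k-1,L_k]$, and each has weights at least $1/C_T$ on those rows. The squared distance of $\bar u$ from the affine functions on those rows is therefore at most $C_TQ^\circ/m$. Consequently,
$$\Big|E_+\bar u-\frac{D_k\bar u}{D_kz}\Big|\le C_T\Big(\frac{Q^\circ}{nm}\Big)^{1/2}+o\Big(\frac{|\bar u|}{\sqrt n}\Big).$$
The same holds at the other end. Together with (A.9)–(A.11), this gives
$$|\ell_k(\omega)|\le(1+\iota)\Big[\Big(\frac{L_kI_\psi}{fG_{-3}}\Big)^{1/2}+C_T\Big]\Big(\frac{Q_S(\omega)}{nm}\Big)^{1/2}.$$
Since $L$ is chosen after $T$, the term $C_T$ is negligible. Lemma 3(c) and (A.4) yield
$$\operatorname{Var}e_k\le(1+\iota)\,\frac{45\,\tau}{4\pi^4}\cdot\frac{\mu_k-\mu_{k-1}}{f(\mu_k)\,G_{-3}(\mu_k)}. \tag{A.12}$$

*Step 4 (Summation).* Let $\Pi$ project onto the orthogonal complement of $\mathbf 1$ and $\theta$. Uniformly in $k$, $\|\Pi(\theta-\mu_k)_+\|_N^2=V(\mu_k)+o(1)$. By independence and (A.12), the projected sum in (A.6) has expected squared norm at most $(1+\iota)C_{\rm scale}\tau$.

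By Lemma 3(c), the contribution of one block to $\langle\zeta,b\rangle_N$ has standard deviation at most $C\sigma\sqrt{n/m}/N$, for any bounded vector $b$. Only block $k$ is correlated with $e_k$. The cross term between $\zeta$ and the projected sum is therefore $O(\sigma^2\tau)$. The remainder in (A.6) has norm $o(\sqrt\tau)$. With (A.7), we obtain
$$\mathbb E\|\Pi(\hat\theta-\theta)\|_N^2\le(1+\iota)R^* .$$

Finally, write $\hat\theta=c_0\theta+c_1\mathbf 1+\Pi(\hat\theta-\theta)$, so that $\mathcal L\le\min\{1,\ c_0^{-2}\|\Pi(\hat\theta-\theta)\|_N^2\}$. The contributions of $\zeta$ and $r$ to $c_0-1$ have second moment $o(R^*)$. By (A.4), the contribution of the $e_k'$ has fourth moment $o(\tau)$. For every fixed $t>0$, Markov's inequality gives $\mathbb P(|c_0-1|>t)=o(R^*)$. Hence $\mathbb E\mathcal L\le(1+\iota)R^*$. ∎

### A.6 Lower bounds in Theorems 2 and 3

We use one prior for both results. For Theorem 2, take the profile $f=g=1$ with $\nu$ concentrated at $1$.

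We need the van Trees inequality in the following form (Gill and Levit, 1995). Suppose a scalar parameter of a smooth model has prior density $b^{-1}\cos^2(\pi x/(2b))$ on $[-b,b]$, which we call the *cosine prior of radius $b$*. If its prior-averaged Fisher information is $I$, every estimator has Bayes squared error at least $(I+\pi^2/b^2)^{-1}$.

*Step 1 (Directions of distortion).* Let $H_s$ be the residual of $(x-s)_+$ after projection onto the affine functions in $L^2(f)$. Put $w=fG_{-3}$. The positive operator $\int H_s\otimes H_s\,w(s)^{-1}ds$ has trace $\int V/w$.

A unit eigenfunction $\chi$ with eigenvalue $e>0$ satisfies $\chi''(s)=\langle H_s,\chi\rangle/(e\,w(s))$, and hence $\int w(\chi'')^2=1/e$. Keep finitely many eigenfunctions, approximate their second derivatives by smooth functions compactly supported in $(0,1)$, and orthonormalize. For any $\iota>0$, this gives smooth orthonormal functions $\chi_1,\dots,\chi_p$, orthogonal to the affine functions, with
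$$\sum_{r=1}^p\Big(\int w(\chi_r'')^2\Big)^{-1}\ge(1-\iota)\int\frac Vw. \tag{A.13}$$
Let $\bar\chi_r$ be $\chi_r$ minus its linear interpolant at $0$ and $1$.

*Step 2 (The prior).* Draw independent base abilities $\theta_i^\circ$ and base items $(t_j^\circ,a_j^\circ)$ from the profile, and reveal them to the estimator. Draw independent $\xi_i$ and $c_r$ from cosine priors of radii $\Delta$ and $\Gamma$ respectively. When $\sigma>1$, take $\Gamma=0$.

Put $\theta_i'=\theta_i^\circ+\xi_i$ if $\theta_i^\circ\in[\Delta,1-\Delta]$, and $\theta_i'=\theta_i^\circ$ otherwise. With $\Psi(x)=x+\sum_rc_r\bar\chi_r(x)$, set
$$\theta_i=\Psi(\theta_i'),\qquad a_j=\frac{a_j^\circ}{\Psi'(t_j^\circ)},\qquad t_j=\Psi(t_j^\circ)+\frac{\pi^2\sigma^2\,\Psi''(t_j^\circ)}{6\,(a_j^\circ)^2}.$$

Suppose $\varrho=\Delta+\Gamma$ is sufficiently small. The density of $\theta_i'$ lies between $\frac12\min f$ and $2\max f$. The maps defining $\theta_i$ and $t_j$ are increasing bijections of $[0,1]$ with derivative $1+O(\Gamma)$. Given the $c_r$, the abilities and difficulties are thus independent samples from densities with values in $[2/\kappa,\kappa/2]$. The parameters therefore lie in $\mathcal P$ w.h.p.

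In the setting of Theorem 3, suppose also that $\Gamma\to0$ and $\Delta=o(\sigma)$. The expectations of the normalized counts in Definition 1 then converge uniformly to their targets. Bernstein's inequality, with a finite net of test functions, shows that the parameters lie in $\mathcal P_\rho$ w.h.p. Since $\mathcal L\le1$, it suffices in both cases to bound the Bayes risk.

*Step 3 (Fisher information).* Let $I(x)$ be the information for $\xi_i$, averaged over everything except $\theta_i^\circ=x$. Integrating $a_j^2\Phi'/\sigma^2$ over the items gives
$$I(x)\le\frac{CJ}{\sigma(1+\sigma)},\qquad\text{and}\qquad I(x)\sim\frac{J\,G_1(x)}\sigma\ \text{ for }0<x<1\text{ as }\sigma,\varrho\to0. \tag{A.14}$$

Now let $\sigma\le1$, and put $z=a^\circ(\theta'-t^\circ)/\sigma$ for a given entry. Its logit is
$$X=z+\frac{a^\circ}{\sigma\Psi'(t^\circ)}\Big[\int_{t^\circ}^{\theta'}(\theta'-s)\Psi''(s)\,ds-\frac{\pi^2\sigma^2\Psi''(t^\circ)}{6(a^\circ)^2}\Big].$$
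Since $\sigma|z|\le\kappa$, we have $|X-z|\le C\Gamma(1+|z|)$. Moreover,
$$\frac{\partial X}{\partial c_r}=\frac{\sigma\chi_r''(t^\circ)}{2a^\circ}\Big(z^2-\frac{\pi^2}3\Big)+O\big(\sigma(\sigma+\Gamma)(1+|z|^3)\big).$$
The averaged information for $c_r$ is $I_r=NJ\,\mathbb E[\Phi'(X)(\partial X/\partial c_r)^2]$. Changing variables from $\theta'$ to $z$ contributes a factor $\sigma/a^\circ$, and $\Phi'(X)\le Ce^{-|z|/2}$. Hence, using dominated convergence for the second statement,
$$I_r\le\frac C\tau,\qquad\text{and}\qquad I_r\sim\frac{4\pi^4}{45\,\tau}\int w(\chi_r'')^2\ \text{ as }\sigma,\varrho\to0. \tag{A.15}$$

*Step 4 (Removing the affine freedom).* We work on an event for the base sample, of probability tending to one, on which the empirical inner products of $1,x,\chi_1,\dots,\chi_p$ are within $o(1)$ of their values in $L^2(f)$. Let $\Pi$ project onto the orthogonal complement of $\mathbf 1$ and $\theta^\circ$. We have $\|\theta-\theta^\circ\|_N\le C_1\varrho$, and so $\|\Pi\theta\|_N\le C_1\varrho$.

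Given any estimator $\hat\theta$, rescale it so that its empirical covariance with $\theta^\circ$ equals the variance of $\theta^\circ$. Use zero if this is impossible. Apply $\Pi$, project onto the ball of radius $C_1\varrho$, and call the result $\check\theta$. We claim that
$$\|\check\theta-\Pi\theta\|_N\le\mathcal L(\hat\theta,\theta)^{1/2}+C\varrho^2. \tag{A.16}$$
This is immediate if $\mathcal L^{1/2}\ge2C_1\varrho$. Otherwise, the best affine image of $\hat\theta$ is $\theta-b$, with $\|b\|_N=\mathcal L^{1/2}=O(\varrho)$. Up to a constant vector, the rescaled estimator equals $(1+O(\varrho))(\theta-b)$. Applying $\Pi$ proves (A.16).

*Step 5 (Bayes risk).* Apply Gram–Schmidt to $\mathbf 1,\theta^\circ,\chi_1(\theta^\circ),\dots,\chi_p(\theta^\circ)$, and let $b_1,\dots,b_p$ be the last $p$ vectors. Split $\|\check\theta-\Pi\theta\|_N^2$ into its components along the $b_r$ and the orthogonal remainder.

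For the component along $b_r$, reveal all variables except $c_r$. Then $\langle\theta,b_r\rangle_N$ is an affine function of $c_r$ with slope $1+O(\varrho)+o(1)$, and van Trees applies.

For the remainder, reveal all the $c_r$. The abilities are then independent under the posterior, each with variance at most $C\Delta^2$. Removing $p+2$ directions lowers the normalized trace of their covariance by at most $C\Delta^2/N$. Van Trees applies to each perturbed ability.

Averaging over the revealed variables by Jensen's inequality, we obtain
$$\mathbb E\|\check\theta-\Pi\theta\|_N^2\ge(1-C\varrho)\Big[\int_\Delta^{1-\Delta}\frac{f(x)\,dx}{I(x)+\pi^2/\Delta^2}+\sum_{r=1}^p\frac1{I_r+\pi^2/\Gamma^2}\Big]-o(\varrho^2). \tag{A.17}$$
Here the expectation is restricted to the event of Step 4, and the sum is omitted when $\Gamma=0$.

*Step 6 (Choice of radii).* For Theorem 2, take a small constant $b>0$ and set $\Delta^2=b^2\min\{1,\sigma(1+\sigma)/J\}$. For $\sigma\le1$, set $\Gamma^2=b^2\min\{1,\tau\}$. Since $\tau\le\sigma/J$ when $\sigma>1$, we have $\varrho^2\asymp b^2R_0$ in all cases. By (A.14) and (A.15), the right side of (A.17) is at least $c\varrho^2$, with $c$ independent of $b$. For small enough $b$, (A.16) gives $\mathbb E\mathcal L\ge c'R_0$.

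For Theorem 3, take a large constant $b$ and set $\Delta=b\sqrt{\sigma/J}$ and $\Gamma=b\sqrt\tau$. Then $\Delta=o(\sigma)$ and $\varrho^2=O(R^*)\to0$. Insert the limits in (A.14) and (A.15) into (A.17), and apply (A.16). Letting $M\to\infty$, then $b\to\infty$, and finally $\iota\to0$ in (A.13) shows that $\liminf R(\sigma;\mathcal P_\rho)/R^*\ge1$ for every $\rho>0$. ∎

### A.7 Computational complexity

After sorting, running sums give all pilot averages in $O(NJ)$ operations. There are $O(1/\bar\sigma)$ blocks. Each requires a number of least squares fits that depends only on $\delta$, with $O(n+m)$ unknowns and $O(nm)$ observations per fit. Direct solution gives a total of $O\big(NJ+(n+m)^3/\bar\sigma\big)$ arithmetic operations. No nonconvex optimization is needed.
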